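# A short proof of approximative compactness for linear combinations of characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best approximation in $L^p(\Omega,\mu)$ by combinations of $n$ characteristic functions from a compact family is considered. Kainen, Kůrková, and Vogt proved that these combinations form an approximatively compact set, for every measure space, every $n\ge 1$, and every $p\in[1,\infty]$. We give a short, self-contained proof. One pointwise inequality shows that a distance-minimizing sequence is, along a subsequence, asymptotic to a bounded sequence in a fixed finite-dimensional subspace. The argument also applies to some non-compact families, such as the family of all translates of a set of finite measure.

*MSC:* 41A65; 41A50; 41A30; 46E30

*Keywords:* Approximative compactness; Best approximation; Characteristic functions; Heaviside networks

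## 1. Introduction

A neural network with one hidden layer of $n$ Heaviside units computes a function

$$v=\sum_{j=1}^n a_j\chi_{A_j}, \tag{1}$$

where the $a_j$ are real weights and the $A_j$ are half-spaces. Other families of sets, such as balls or polytopes, give other models. Suppose that the errors of a sequence of such functions, measured against a fixed target, tend to the least possible value. Must a subsequence converge to a function of the same form? This property is *approximative compactness*, a notion due to Efimov and Stechkin [2].

For half-spaces restricted to $[0,1]^d$, Kůrková [6] showed that the functions (1) form a closed subset of $L^p$, $1<p<\infty$. Kainen, Kůrková, and Vogt proved approximative compactness, first for half-spaces [4] and then for any compact family of characteristic functions on any measure space [5, Theorem 1]. The difficulty is that the weights can be unbounded along a minimizing sequence.

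The proof in [5], which is the only earlier proof of the general theorem known to us, cuts the domain into the $2^n$ cells determined by the sets $A_j$. It sorts the cells according to whether the corresponding sums of weights converge or diverge, constructs limiting weights by linear algebra, and takes limits cell by cell. This gives a best approximant, and a second argument gives convergence in norm.

In this paper we replace the sets by their limits and *leave the weights unchanged*. The resulting functions are still admissible, and they all lie in one finite-dimensional space. A single inequality shows both that they are bounded and that their distance from the original functions tends to zero. No cells or limiting weights are needed.

Several ingredients have precedents. The initial passage to convergent characteristic functions is as in [5], and so is the idea that minimality forces the error on sets of vanishing measure to vanish [5, (32)]. Grelier and San Martín [3, Lemma 2.2] also alter a minimizing sequence on sets of vanishing measure, in their study of functions with a bounded number of values. Our inequality (5) is in the spirit of the Brezis–Lieb lemma [1] and of Novinger's proof [7] that almost everywhere convergence and convergence of norms imply convergence in $L^p$. None of these results is used below.

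Section 2 fixes notation. The theorem is stated in Section 3 and proved in Section 4. Section 5 applies the same proof to non-compact families, and Section 6 comments on the method.

## 2. Background and notation

For a non-empty subset $G$ of a real vector space and an integer $n\geq1$, write

$$\operatorname{span}_n(G):=\Big\{\sum_{j=1}^n a_jg_j : a_j\in\mathbb R,\ g_j\in G\Big\}.$$

### 2.1. Approximative compactness

Let $M$ be a non-empty subset of a normed space $X$. For $f\in X$, put $\|f-M\|:=\inf_{v\in M}\|f-v\|$. An element of $M$ attaining this infimum is a **best approximant** to $f$. A sequence $\{v_k\}\subset M$ is **distance-minimizing** for $f$ if $\|f-v_k\|\to\|f-M\|$. The set $M$ is **approximatively compact** if, for every $f\in X$, every such sequence has a subsequence converging to an element of $M$.

We use the standard facts that, in a finite-dimensional normed space, linear functionals are bounded and bounded sequences have convergent subsequences.

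### 2.2. $L^p$-spaces and characteristic functions

Throughout, $(\Omega,\mu)$ is an arbitrary measure space, $L^p=L^p(\Omega,\mu)$, and $L^p_\chi$ is the set of elements of $L^p$ represented by characteristic functions $\chi_A$ of measurable sets. Since $|\chi_A-\chi_B|$ takes only the values $0$ and $1$, distinct elements of $L^\infty_\chi$ are at distance $1$, while for $p<\infty$

$$\|g-g'\|_p^p=\mu\{g\ne g'\}\qquad(g,g'\in L^p_\chi). \tag{2}$$

We also use the absolute continuity of the integral: if $\varphi\ge0$ is integrable and $\mu(E_k)\to0$, then $\int_{E_k}\varphi\,d\mu\to0$. (The integral is at most $t\mu(E_k)+\int_{\{\varphi>t\}}\varphi\,d\mu$; let $k\to\infty$ and then $t\to\infty$.)

## 3. Main theorem and its consequences

**Theorem 1** (Kainen, Kůrková, and Vogt [5]). *Let $(\Omega,\mu)$ be a measure space, let $1\le p\le\infty$, and let $G$ be a non-empty compact subset of $L^p_\chi$. Then $\operatorname{span}_n(G)$ is approximatively compact in $L^p$ for every $n\ge1$.*

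The usual consequences follow.

**Corollary 1.** *Under these hypotheses, the best approximants in $\operatorname{span}_n(G)$ to any $f\in L^p$ form a non-empty compact set. In particular, $\operatorname{span}_n(G)$ is closed.*

**Proof.** The limit supplied by Theorem 1 is a best approximant, and every sequence of best approximants is distance-minimizing. A point in the closure of $\operatorname{span}_n(G)$ equals its best approximant. ∎

## 4. Proof of the main theorem

Fix $f\in L^p$, put $r:=\|f-\operatorname{span}_n(G)\|_p$, and let

$$v_k=\sum_{j=1}^n a_{jk}\,g_{jk}\qquad(a_{jk}\in\mathbb R,\ g_{jk}\in G)$$

satisfy $\|f-v_k\|_p\to r$. Since $G$ is compact, we may pass to a subsequence along which $g_{jk}\to g_j\in G$ for each $j$. Define

$$w_k:=\sum_{j=1}^n a_{jk}\,g_j .$$

All the $w_k$ lie in the finite-dimensional space $V:=\operatorname{span}\{g_1,\dots,g_n\}\subseteq\operatorname{span}_n(G)$. It suffices to show that

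$$\{w_k\}\text{ is bounded}\qquad\text{and}\qquad\|v_k-w_k\|_p\to0, \tag{3}$$

for then a subsequence of $\{w_k\}$ converges in $V$, and the corresponding $v_k$ have the same limit.

**Case 1: $p=\infty$.** Distinct elements of $G$ are at distance $1$, so $w_k=v_k$ for large $k$. As $\{v_k\}$ is bounded, (3) holds.

**Case 2: $p<\infty$.** The functions $v_k$ and $w_k$ agree outside $E_k:=\bigcup_{j}\{g_{jk}\ne g_j\}$, and $\mu(E_k)\to0$ by (2). Pointwise,

$$|f-w_k|^p+2^{-p}|v_k-w_k|^p\ \le\ |f-v_k|^p+2\,|f-w_k|^p\chi_{E_k}. \tag{4}$$

Indeed, outside $E_k$ this is an equality, and on $E_k$ it follows from $|v_k-w_k|\le2\max\{|f-v_k|,|f-w_k|\}$.

Choose a basis $u_1,\dots,u_m$ of $V+\mathbb Rf$, let $C$ bound the norms of its coordinate functionals, and put $h:=C\sum_i|u_i|\in L^p$. Expanding $f-w_k$ in this basis gives $|f-w_k|\le\|f-w_k\|_p\,h$ almost everywhere. Insert this in the last term of (4) and integrate:

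$$(1-2\varepsilon_k)\,\|f-w_k\|_p^p+2^{-p}\|v_k-w_k\|_p^p\ \le\ \|f-v_k\|_p^p,\qquad\text{where }\ \varepsilon_k:=\int_{E_k}h^p\,d\mu. \tag{5}$$

By absolute continuity of the integral, $\varepsilon_k\to0$. Since $\|f-v_k\|_p\to r$, inequality (5) shows that $\{w_k\}$ is bounded. Moreover, $\|f-w_k\|_p\ge r$ because $w_k\in\operatorname{span}_n(G)$. So once $\varepsilon_k\le 1/2$, (5) gives

$$2^{-p}\|v_k-w_k\|_p^p\ \le\ \|f-v_k\|_p^p-(1-2\varepsilon_k)\,r^p\ \longrightarrow\ 0 .$$

This proves (3), and with it the theorem. ∎

## 5. Non-compact sets of 0-1 functions

For $p<\infty$, compactness served only to produce $g_1,\dots,g_n$ with $V\subseteq\operatorname{span}_n(G)$ and $\varepsilon_k\to0$. A weaker hypothesis does the same.

**Theorem 2.** *Let $1\le p<\infty$ and let $G\subseteq L^p_\chi$ be non-empty. Suppose that every sequence in $G$ has a subsequence converging almost everywhere to an element of $G\cup\{0\}$. Then $\operatorname{span}_n(G)$ is approximatively compact for every $n\ge1$.*

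**Proof.** In Section 4, choose the subsequence so that $g_{jk}\to g_j\in G\cup\{0\}$ almost everywhere for each $j$. We still have $V\subseteq\operatorname{span}_n(G)$. A convergent sequence of zeros and ones is eventually constant, so $\chi_{E_k}\to0$ almost everywhere, and $\varepsilon_k\to0$ by dominated convergence. The rest of the proof is unchanged. ∎

**Example 1.** Let $A\subset\mathbb R^d$ have finite Lebesgue measure, let $T\subseteq\mathbb R^d$ be non-empty and closed, and let $G:=\{\chi_{A+t}:t\in T\}$. Then $\operatorname{span}_n(G)$ is approximatively compact in $L^p(\mathbb R^d)$ for $1\le p<\infty$ and $n\ge1$.

**Proof.** Every sequence in $T$ has a subsequence with $t_k\to t\in T$ or with $|t_k|\to\infty$. In the first case $\chi_{A+t_k}\to\chi_{A+t}$ in $L^1$, by continuity of translation. In the second case, dominated convergence gives

$$\int_{\mathbb R^d}\chi_{A+t_k}(x)\,e^{-|x|}\,dx=\int_Ae^{-|y+t_k|}\,dy\to0 .$$

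Hence a further subsequence of $\{\chi_{A+t_k}\}$ converges almost everywhere to $\chi_{A+t}$ or to $0$, respectively, and Theorem 2 applies. ∎

Compact $T$ is covered by [5, Example 1], and the case $A=[0,1]$, $T=\mathbb Z$ is stated in [5, Section 3].

## 6. Discussion

The proof bounds the functions $w_k$ and makes no claim about the weights, which need not be bounded. For example, let $p<\infty$ and $G=\{\chi_{[0,t]}:0\le t\le1\}\subset L^p([0,1])$. Then $k^{1/(2p)}\chi_{[0,1/k]}$ is distance-minimizing for $f=0$. Working with functions instead of weights is what lets (4) and (5) replace the cell decomposition and Lemmas 1, 4, and 5 of [5].

Boundedness of $\{v_k\}$ would be enough for the first half of (3), but not for the second. With the same $G$, the functions $v_k=k^{1/p}\chi_{[0,1/k]}$ have norm $1$, while $w_k=0$. Inequality (5) explains why a minimizing sequence cannot concentrate on small sets in this way: the admissible functions $w_k$ would then reduce the error by a fixed amount, and so bring it below the infimum $r$.
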